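# Layers Revisited: Short Proofs of Betti Number Bounds for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Sang and Cremers bound the Betti numbers of the class pre-images on each layer of a fully connected network with polynomial or ReLU activation. We give a short direct proof for each activation. For polynomials, we count the critical points of one function, a regularized squared hinge loss. For ReLU, we cut the domain along one neuron at a time. Neither proof uses a spectral sequence or any earlier bound on Betti numbers, and both improve the constants. The ReLU theorem is obtained as stated. The polynomial theorem is false as printed, because it takes the degree of $m$ composed activations of degree $r$ to be $rm$ instead of $r^m$. We give a counterexample and prove the theorem with the correct degree.

## 1 Introduction

The Betti numbers of a decision region measure how complicated a class a network can describe. Yang, Sang and Cremers [1] bound them layer by layer, for any number of classes. They pass from a region to its boundary, cover the boundary by sets on which several outputs tie, and resolve the cover by a double complex. Each intersection is then estimated by a theorem of Basu or by the Oleinik–Petrovsky–Thom–Milnor theorem. This paper shows that all of these steps can be avoided by working with the region itself.

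### 1.1 Our Contribution

a) We prove the polynomial bound, with the degree corrected, from a single Morse function on Euclidean space. b) We prove the ReLU bound by a short induction. The resulting estimate depends only on the number of later hidden neurons. c) Neither proof assumes that the widths are non-increasing or that the weight matrices have full rank. d) We show that the degree correction is necessary, and we examine both possible meanings of the word "closure" in [1].

The complete proofs of the main theorems are in Appendix A. They do not depend on Section 4 or Appendix B, which concern d).

## 2 Background

Homology is singular, with coefficients in any fixed field, and $b_k=\dim H_k$. The field $\mathbb Q$ gives the Betti numbers of [1]. The main proofs use the following textbook facts.

### 2.1 Critical Points

**Sard's theorem** [15]. The critical values of a smooth map $\mathbb R^d\to\mathbb R^e$ form a null set. We also use that a smooth map $\mathbb R^d\to\mathbb R^d$ sends null sets to null sets.

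**Bézout's inequality** [7, §11.5]. A system of $d$ real polynomial equations of degree at most $E$ in $d$ unknowns has at most $E^d$ solutions with invertible Jacobian.

**Morse relations** [13, §§3, 5], [12, Ch. 8]. Let $f:\mathbb R^d\to[0,\infty)$ be proper, with locally Lipschitz gradient and finitely many critical points. Suppose that $f$ is smooth near each of them, with invertible Hessian. If $c_k$ of them have index $k$, then for every regular value $c$,
$$b_k(\{f\le c\})\le c_k,\qquad \sum_k(-1)^kc_k=\chi(\mathbb R^d)=1 .$$
Away from the critical points, the classical proof uses only the gradient flow, so no more smoothness is needed there.

### 2.2 Homology

**Neighbourhood retracts** [7, §9.2], [10, Theorem A.7]. A compact semi-algebraic subset of $\mathbb R^d$ is triangulable, and hence is a retract of an open neighbourhood.

**Mayer–Vietoris** [10, §2.2]. If $A$ and $B$ are finite unions of closed convex polyhedra, they are subcomplexes of a common triangulation, and so
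$$b_k(A\cup B)\le b_k(A)+b_k(B)+b_{k-1}(A\cap B).$$

### 2.3 Preliminary Results

Bianchini and Scarselli [5] introduced Betti numbers as a measure of the capacity of binary classifiers. For sets defined by polynomial inequalities, the standard method is that of Basu [2] and Basu, Pollack and Roy [3]. Repeated Mayer–Vietoris arguments reduce the problem to real varieties, to which Milnor's theorem [14] is applied. Milnor's proof in turn applies Sard, Bézout and Morse theory to an auxiliary hypersurface, and returns to the variety through Alexander duality and the continuity of Čech cohomology.

We borrow Milnor's idea of adding a squared norm to a sum of squares and counting critical points. Our change is to use one-sided squares, the usual quadratic penalty of constrained optimization, and to take the resulting function itself as the Morse function. This treats all inequalities at once, with no reduction to varieties, hypersurface, duality or limit. For varieties, the analogous bound $\frac12(1+(2D-1)^d)$ appears in Basu and Rizzie [4, Theorem 11].

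For ReLU networks, Grigsby and Lindsey [9] constructed the canonical polyhedral complex, and Masden [11] labelled its cells by sign sequences. Ergen and Grillo [8] bounded the Betti numbers of binary classifiers through the number of linear regions. Our induction needs neither the complex nor a count of regions. The idea of bounding Betti numbers by the leaves of a tree of sign tests is due to Björner and Lovász [6]; see also Yao [16].

## 3 Homological Structure of Neural Networks

We use the indexing of the proofs in [1]. The layers have widths $n_0,\dots,n_l$, where $n_l=n\ge2$ is the number of classes. Each layer is an affine image of the previous one, followed by a coordinatewise activation on every layer but the last. A final softmax or sigmoid preserves the order of the outputs, so we omit it.

Fix a layer $i<l$ and a class $j$, and put
$$d=n_i,\qquad s=n-1,\qquad m=l-i-1,\qquad h=n_{i+1}+\dots+n_{l-1}.$$
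Thus $m$ hidden layers, with $h$ neurons in total, follow layer $i$. As in [1], the domain is $U=\mathbb R^d$ for polynomial activation and $U=[0,\infty)^d$ for ReLU. Our ReLU proofs also allow $U=\mathbb R^d$.

The *margins* $g_1,\dots,g_s:U\to\mathbb R$ are the $j$-th output minus each of the other outputs. The pre-image of class $j$ is $S^i(j)=\{g_1>0,\dots,g_s>0\}$. In [1, §3], its boundary is the set where output $j$ ties for the maximum. Adding that boundary gives
$$\overline{S^i(j)}=\{x\in U: g_1(x)\ge0,\dots,g_s(x)\ge0\}.\tag{1}$$
For degenerate weights, this set can be larger than the topological closure $\operatorname{cl}S^i(j)$. Proposition 3 treats the latter.

### 3.1 Algebraic Structure of Dense Layers

There is one lemma for each activation.

**Lemma 1.** *Let $g_1,\dots,g_s$ be polynomials on $\mathbb R^d$ of degree at most $D$, where $s,d,D\ge1$. Then $X=\{g_1\ge0,\dots,g_s\ge0\}$ satisfies, for every $k$,*
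$$b_k(X)\le\tfrac12\Big(1+(2^s-1)(2D-1)^d\Big).$$

**Lemma 2.** *For ReLU activation and every $k$,*
$$b_k\big(\overline{S^i(j)}\big)\le\binom hk2^{h-k}.$$
*In particular, the sum of all the Betti numbers is at most $3^h$.*

### 3.2 Betti Numbers on the Layers

The constant in Theorem 1 of [1] is
$$C_k(n)=\begin{cases}\displaystyle\sum_{p=0}^{k}\binom{n-1}{p+1}(3^{n-2-p}-1),&k<n-2,\\[3mm]\displaystyle 1+\sum_{p=0}^{n-3}\binom{n-1}{p+1}(3^{n-2-p}-1),&k\ge n-2.\end{cases}$$

**Theorem 1.** *Let the activation be polynomial of degree at most $r$, where $r\ge1$. Let $D\ge1$ bound the degrees of the margins; the choice $D=r^{\,l-i-1}$ is always valid. Then*
$$b_k\big(\overline{S^i(j)}\big)\le C_k(n)\,D(2D-1)^{n_i-1}.$$
*In particular, $b_k\big(\overline{S^{l-1}(j)}\big)\le C_k(n)$.*

For $i<l-1$, the formula printed in [1] is this one with $D=rm$, the degree asserted in Lemma 1 of that paper. We therefore recover the printed formula for every network for which that assertion is true. Section 4.1 shows that the printed formula fails in general.

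**Theorem 2.** *For ReLU activation, put $N=n_i+\dots+n_{l-1}$. Then*
$$b_k\big(\overline{S^i(j)}\big)\le\sum_{p=0}^{\min(k,\,n-2)}\binom{n-1}{p+1}\big(3^{N+n-2-p}-1\big).$$

This is Theorem 2 of [1], with its two cases written as one.

## 4 Homological Capacity of Architectures

### 4.1 Expression Ability

Iterated folding is a familiar source of exponential growth in depth [5, 8], and it refutes the printed polynomial bound. Let $T_e$ be the Chebyshev polynomial defined by $T_e(\cos\theta)=\cos e\theta$. Take $n=2$, all widths equal to $2$, and the activation $T_2(t)=2t^2-1$. Let the hidden affine maps be identities, and let the output map be $(y_1,y_2)\mapsto(y_1+y_2,y_2)$.

The margin of class 1 is $T_{2^m}(x_1)$. It has $2^m$ simple real roots and is positive near $\pm\infty$. Under either meaning of closure,
$$b_0=2^{m-1}+1,$$
whereas the printed bound is $2m(4m-1)$. For $m=11$, these numbers are $1025$ and $946$. The widths are non-increasing and all weight matrices have full rank, so every hypothesis of [1] holds.

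### 4.2 Interpretation of the Closure

**Proposition 3.** *Assume, as in [1], that the widths are non-increasing.*

1. *For ReLU activation, the bound of Theorem 2 also holds for $\operatorname{cl}S^i(j)$.*
2. *For polynomial activation, fix all parameters except the output biases. For almost all output biases, $\operatorname{cl}S^i(j)$ equals the set (1), so Theorem 1 applies to it.*
3. *There are polynomial networks for which $\operatorname{cl}S^i(j)$ violates the bound of Theorem 1, even with $D=r^m$.*

Thus the ReLU theorem is true under both readings. Of the two, only (1) makes the polynomial theorem true for all weights.

## 5 Conclusion and Future Work

The layerwise bounds follow from one count of critical points and one induction over neurons. In the polynomial case, the dependence on depth is necessarily exponential. In the ReLU case, a region (1) with total Betti number $B$ requires at least $\log_3B$ later hidden neurons, whatever its dimension and the number of classes. We have not determined the best base for this logarithm, or the true growth rate in part 3 of Proposition 3.

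## A Appendix

### A.1 Proof of Lemma 1

Replace any identically zero $g_q$ by $1$, so that $Z=\{g_1\cdots g_s=0\}$ is a null set. Put $M=(2^s-1)(2D-1)^d$. For $t>0$ and $a\in\mathbb R^d$, define
$$\phi(x)=\sum_{q=1}^s\min(g_q(x),0)^2,\qquad f(x)=t\,\phi(x)+|x-a|^2 .$$
The loss $\phi$ vanishes exactly on $X$. The function $f$ is proper and has locally Lipschitz gradient.

*Counting critical points.* For $J\subseteq\{1,\dots,s\}$, let $G_J(x)=x+t\sum_{q\in J}g_q(x)\nabla g_q(x)$. This is a polynomial map of degree at most $2D-1$, and
$$\nabla f(x)=2\big(G_{J(x)}(x)-a\big),\qquad J(x)=\{q:g_q(x)<0\}.$$
For any fixed $t$, almost every $a$ is a regular value of all the $G_J$ and lies outside all the null sets $G_J(Z)$. Call such an $a$ generic. Then no critical point of $f$ lies in $Z$, so near each critical point $J(x)$ is constant and $f$ is a polynomial with invertible Hessian $2\,dG_J$.

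The equation $G_J=a$ has one solution for $J=\emptyset$, and at most $(2D-1)^d$ otherwise by Bézout. Hence $\sum_kc_k\le M+1$. Together with $\sum_k(-1)^kc_k=1$, this gives $2c_k\le M+2$. Since $M$ is odd, $c_k\le(M+1)/2$.

*Comparing $X$ with a sublevel set.* Write $B_R=\{|x|\le R\}$. Take finitely many cycles, say $\beta$, that are independent in $H_k(X)$. They lie in $X\cap B_R$ for some $R$. Let $O$ be an open neighbourhood of $X\cap B_{R+3}$ that retracts onto it. Since $\phi>0$ on the compact set $B_{R+3}\setminus O$, we can choose $t$ with $t\phi>(R+2)^2$ there.

Now choose a generic $a$ with $|a|<1$, and a regular value $c$ of $f$ between $(R+1)^2$ and $(R+2)^2$. On $X\cap B_R$ we have $f\le(R+1)^2$. Conversely, $f\le c$ forces $|x|\le R+3$ and $t\phi\le(R+2)^2$. Therefore
$$X\cap B_R\ \subseteq\ \{f\le c\}\ \subseteq\ O .$$
The cycles remain independent in $\{f\le c\}$, since the retraction would carry any relation among them back to $X$. Thus
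$$\beta\le b_k(\{f\le c\})\le c_k\le(M+1)/2.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Write $X=\overline{S^i(j)}$. List the pre-activations $z_1,\dots,z_h:U\to\mathbb R$ of the later hidden neurons, layer by layer. Call $z_v$ *settled* on a set if it is everywhere $\ge0$ there or everywhere $\le0$ there. The output of that neuron is then $z_v$ or $0$, respectively.

Where $z_1,\dots,z_{v-1}$ are settled, $z_v$ is therefore affine. Where all $h$ are settled, the margins are affine. In particular, $X$ is a finite union of closed convex polyhedra.

We show by induction on $u$ that
$$b_k(X\cap P)\le\binom uk2^{u-k}$$
for all $k$ and every closed convex polyhedron $P\subseteq U$ on which $z_1,\dots,z_{h-u}$ are settled.

For $u=0$, the set $X\cap P$ is convex or empty, so the claim holds. For $u>0$, the function $z=z_{h-u+1}$ is affine on $P$. It is settled on each of the three polyhedra $P\cap\{z\ge0\}$, $P\cap\{z\le0\}$ and $P\cap\{z=0\}$. Mayer–Vietoris and the induction hypothesis give
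$$b_k(X\cap P)\le2\binom{u-1}{k}2^{u-1-k}+\binom{u-1}{k-1}2^{u-k}=\binom uk2^{u-k}.$$
Take $u=h$ and $P=U$. $\blacksquare$

### A.3 Proofs of Main Theorems

*Theorem 1.* Each activation multiplies the degree by at most $r$, so $D=r^m$ is valid. On layer $l-1$, this is $D=1$. In Lemma 1, bound the summand $1$ by $(2^s-1)(2D-1)^{d-1}$ to obtain
$$b_k\big(\overline{S^i(j)}\big)\le(2^{n-1}-1)\,D(2D-1)^{d-1}.$$
For $n=2$, we have $C_k(2)=1=2^{n-1}-1$. For $n\ge3$, the term $p=0$ alone gives $C_k(n)\ge(n-1)(3^{n-2}-1)\ge2^{n-1}$. $\blacksquare$

*Theorem 2.* Since $N=d+h>h$, the term $p=0$ is at least $3^{h+1}-1\ge3^h$. The other terms are nonnegative, so Lemma 2 gives the result. $\blacksquare$

## B Supplementary Material

We prove the three parts of Proposition 3 in turn. Write $S=S^i(j)$.

### B.1 Topological Closure for ReLU

Here we count sign cells, as defined in [9, 11]. Take finitely many independent $k$-cycles of $\operatorname{cl}S$, and a $d$-simplex $T\subset U$ containing a neighbourhood in $U$ of their supports. The cycles lie in $Y=\operatorname{cl}(S\cap T)$ and are independent there. It suffices to bound $b_k(Y)$.

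Start with the $2^{d+1}-1$ relatively open faces of $T$. Split every cell according to the sign of $z_1,\dots,z_h,g_1,\dots,g_s$, in this order. Each function is affine on every closed cell when its turn comes, so the result is a polytopal subdivision of $T$. The set $S\cap T$ is a union of cells. Hence $Y$ is a subcomplex, and all margins are nonnegative on it.

Before the last split, at most $2^{d+1}3^h2^{s-1}$ cells have $g_1,\dots,g_{s-1}\ge0$. Each yields at most one $k$-cell with $g_s\ge0$, because its parts $\{g_s>0\}$ and $\{g_s=0\}$ have different dimensions when both are nonempty. Thus $b_k(Y)\le2^{d+s}3^h$.

Non-increasing widths give $d\ge n\ge2$, so $d+s\ge3$ and $2^{d+s}<3^{d+s-1}$. Consequently $b_k(Y)\le3^{N+n-2}-1$, which is at most the term $p=0$ in Theorem 2. $\blacksquare$

### B.2 Generic Output Biases

The output biases shift the margins by independent constants. Apply Sard's theorem to each map $(g_q)_{q\in J}$. For almost all biases, at every point the margins that vanish there have linearly independent gradients. At a point of (1), some direction then strictly increases all of them, so the point lies in $\operatorname{cl}S$. The reverse inclusion follows from continuity. $\blacksquare$

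### B.3 A Topological Closure with Too Many Holes

Let $\Delta=2^\mu$ with $\mu\ge6$. The polynomial $\alpha(u)=\sum_{c=1}^6T_\Delta(u_c)^2$ has a zero set $A\subset\mathbb R^6$ of size $\Delta^6$. Choose a linear form $\lambda$ that is injective on $A$, and put $\gamma(u,y)=\prod_{c=1}^6(y_c-\lambda(u))^2$.

Let $\Gamma\subset\mathbb R^6$ be the union of the hyperplanes $y_c=\lambda(u)$, for $u\in A$ and $1\le c\le6$. They enclose $(\Delta^6-1)^6$ boxes. Let $C$ be the set of their centres, and let $C'$ be a compact neighbourhood of $C$ disjoint from $\Gamma$. On $\mathbb R^6\times C'$, the function $\alpha+\gamma$ is positive and proper. Call its minimum $2\varepsilon$.

In the variables $(z,x,y)\in\mathbb R\times\mathbb R^6\times\mathbb R^6$, put $e_c=zy_c-\lambda(x)$ and define the polynomials
$$g_1=\varepsilon z^{2\Delta}-\sum_{c=1}^6\big(z^\Delta T_\Delta(x_c/z)\big)^2,\qquad g_2=\varepsilon z^{12}-(e_1\cdots e_6)^2 .$$
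Then
$$S=\{g_1>0,\ g_2>0\}=\{z\ne0,\ \alpha(x/z)<\varepsilon,\ \gamma(x/z,y)<\varepsilon\}.$$

*The holes.* No point of $S$ has $y\in C'$, so no point of $\operatorname{cl}S$ has $y\in C$. If $y\in\Gamma$, then $\gamma(u,y)=0$ for some $u\in A$. Hence $(z,zu,y)\in S$ for all $z\ne0$, and so $(0,0,y)\in\operatorname{cl}S$. The inclusion $\Gamma\to\mathbb R^6\setminus C$ therefore factors through $\operatorname{cl}S$. The boundaries of the boxes lie in $\Gamma$ and form a basis of $H_5(\mathbb R^6\setminus C)$. Thus
$$b_5(\operatorname{cl}S)\ge(\Delta^6-1)^6 .$$

*The network.* Use the activation $t^2$ and width $32$, with $19$ unused inputs, which do not affect homology. Since $4pq=(p+q)^2-(p-q)^2$, each layer can supply $16$ products of affine functions of the previous layer. Copying is multiplication by $1$.

After hidden layer $v\le\mu$, we keep the following $16$ quantities available as affine functions of that layer, where $1\le c\le6$ and $w=\min(v,6)$:
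$$z^{2^v},\qquad z^{2^v}T_{2^v}(x_c/z),\qquad e_c,\qquad z,\qquad z^w,\qquad e_1\cdots e_w .$$
For $v=1$, they come from the $15$ products $z^2$, $x_c^2$, $zy_c$, $z\cdot1$ and $\lambda(x)\cdot1$. Each later update takes one product per quantity, because $T_{2e}=2T_e^2-1$. One more layer of squares gives the three outputs $(0,-g_1,-g_2)$, and $S$ is the pre-image of the first class.

For this network, $n=3$, $d=32$ and $r^m=2^{\mu+1}=2\Delta$. Since $C_5(3)=5$, the bound of Theorem 1 is at most $5(4\Delta)^{32}$. This is smaller than $(\Delta^6-1)^6$ for large $\mu$. $\blacksquare$
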